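# Effect Type Selection in Ordinal Regression with Many Categories: A Sharp Threshold for the Oracle Property

Claude

*Autonomous unpublished manuscript*

**Abstract**

In an ordinal regression model, a covariate may have no effect, one global effect, or a separate effect for each response category. Pößnecker & Tutz (2016) showed that these effect types can be selected with the oracle property when the numbers $p$ of covariates and $k$ of categories are fixed. We determine how many categories the oracle property tolerates in cumulative models. Our estimator selects all effect types for arbitrary $k$ and for $\log p=o(n)$. It attains the normal law given by the oracle Fisher information whenever $k=o(n)$, however rare the interior categories are. For every smooth link this range is exact: if $k$ is at least of order $n$, no estimator has the oracle property, even when the effect types are known. Maximum likelihood with known effect types can lose $\sqrt n$-consistency as soon as $k/\sqrt n\to\infty$. For sequential and adjacent categories models with few categories, we obtain the extension to large $p$.

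**Keywords:** Effect Type Selection, Partial Proportional Odds Model, Oracle Property, Diverging Number of Categories, Incidental Parameters.

## 1. Introduction

The cumulative models of McCullagh (1980) are a standard tool for ordered responses. Many such responses are finely graded. Questionnaire totals, clinical scores and durations recorded in days can take hundreds of values, some of which occur rarely or never in a sample.

If covariates have category-specific effects, as in the partial proportional odds model (Peterson & Harrell, 1990), each additional category brings several new parameters. It is then important to find out which covariates need this flexibility. Pößnecker & Tutz (2016) introduced the Effect Type Lasso (ETL) for this purpose. Their main result, Theorem 3, states that the adaptive ETL recovers all effect types and has the limit law of the maximum likelihood (ML) estimator that knows them. Both $p$ and $k$ are fixed in that theorem.

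Later work has concentrated on the number of covariates. Wurm et al. (2021) propose a penalized semi-parallel model. Faletto & Bien (2023) prove estimation consistency for a fusion penalty, with fixed $k$, fixed sparsity and $p=O(n^c)$, $c<1$. Zheng & Raskutti (2023) give high-dimensional error bounds for an ordinal model with global slopes. For distribution regression, Belloni et al. (2018) obtain confidence bands that hold uniformly over thresholds, but they do not pool thresholds to reach the information bound of the joint model. Honda & Yabe (2016) study the analogous selection problem in Cox models. We know of no oracle theorem for ordinal effect types with growing $k$. General likelihood theory suggests a barrier near $k=\sqrt n$ (Portnoy, 1988).

We show that in cumulative models ML does fail beyond $\sqrt n$, while the true limit for the oracle property is $k=o(n)$. Section 2 introduces the models and assumptions. Section 3 presents the estimator, which differs from the ETL, and reviews related ideas. Section 4 contains the oracle theorem, the matching impossibility result and the failure of ML. All proofs are in the Appendix.

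## 2. Ordinal Models with Many Categories

### 2.1. Models and Effect Types

We observe $n$ independent copies of $(x,Y)$, where $Y\in\{1,\dots,k\}$, $x=(1,x_1,\dots,x_p)^\top$ and $p\ge2$. With $q=k-1$, the models have the form

$$\mathbb P(Y\le t\mid Y\in E_t,x)=F(\eta_t(x)),\qquad \eta_t(x)=x^\top\beta_t,\qquad t=1,\dots,q. \tag{1}$$

The choices $E_t=\{1,\dots,k\}$, $\{t,\dots,k\}$ and $\{t,t+1\}$ give the *cumulative*, *sequential* and *adjacent categories* models. Throughout, the link $F$ is a known, three times continuously differentiable distribution function with density $f>0$ on $\mathbb R$.

Let $\pi_t(x;b)$ be the probability of category $t$ under the parameter array $b=(b_1,\dots,b_q)$. Write $\pi_t(x)=\pi_t(x;\beta)$ and $\bar\pi_t=\mathbb P(Y=t)>0$.

The set $\mathcal A$ consists of the intercept index $0$ and all $j$ for which $\beta_{tj}$ varies with $t$. The other indices form the set $\mathcal B$ of global effects $\beta_{tj}\equiv\alpha_j\neq0$ and the set $\mathcal C$ of zero effects. The *oracle space* $\mathcal H$ contains all arrays that are constant in $t$ on $\mathcal B$ and vanish on $\mathcal C$.

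Let $D_bh(x,t)$ be the derivative of $\pi_t(x;\cdot)$ at $b$ in direction $h$. The oracle Fisher information is

$$I(h,h')=\mathbb E\sum_{t=1}^k\frac{D_\beta h(x,t)\,D_\beta h'(x,t)}{\pi_t(x)},\qquad h,h'\in\mathcal H .$$

For a linear functional $L$ that is not zero on $\mathcal H$, let $h_L\in\mathcal H$ solve $I(h_L,\cdot)=L$. The oracle variance and the efficient influence function are

$$\sigma_L^2=L(h_L)=\sup_{0\ne h\in\mathcal H}\frac{L(h)^2}{I(h,h)},\qquad \psi_L(x,t)=\frac{D_\beta h_L(x,t)}{\pi_t(x)}. \tag{2}$$

Thus $\sigma_L^2$ is the variance given by the inverse oracle Fisher matrix. We call $L$ a *coefficient* if $L(b)=b_{tj}$ with $j\in\mathcal A\cup\mathcal B$.

### 2.2. Regularity Conditions

For $M\ge2$ and $0<\tau<1/M$, let $\mathcal P(M,\tau)$ be the class of models that satisfy the following conditions for all $t$ and all $x$ in the support.

**R1:** $\max_j|x_j|\le1$, $\lambda_{\min}(\mathbb E xx^\top)\ge1/M$ and $|\mathcal A\cup\mathcal B|\le M$.

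**R2:** There is an interval $\mathcal I$, containing all points $\eta_t(x)\pm1/M$, on which $F,1-F,f\ge1/M$ and $f,|f'|,|f''|\le M$.

**R3:** $1/M\le\pi_t(x)/\bar\pi_t\le M$. In sequential and adjacent categories models, also $\bar\pi_t\ge1/M$.

**R4:** $\max_t\beta_{tj}-\min_t\beta_{tj}>4\tau$ for $j\in\mathcal A\setminus\{0\}$, and $|\alpha_j|>2\tau$ for $j\in\mathcal B$.

In cumulative models, these conditions restrict neither $k$ nor the probabilities of the interior categories $2,\dots,q$. In the other two families they imply $k\le M$. Every fixed model with bounded covariates, a nonsingular design and positive probabilities on the support belongs, after rescaling the covariates, to one of these classes.

## 3. An Estimator for Selection and Efficient Estimation

### 3.1. Selection of Effect Types

Let $G'=F$. For each $t$, consider the convex loss

$$\frac1n\sum_{i=1}^n 1(Y_i\in E_t)\big\{G(x_i^\top b)-1(Y_i\le t)\,x_i^\top b\big\},\qquad b\in\mathbb R^{p+1}. \tag{3}$$

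Let $\check\beta_t$ minimize (3) plus $\lambda\|b\|_1$, with $\lambda=\tau/(24M^5)$. Set

$$\hat{\mathcal A}=\{0\}\cup\{j:\max_t\check\beta_{tj}-\min_t\check\beta_{tj}>2\tau\},\qquad \hat{\mathcal B}=\{j\notin\hat{\mathcal A}:|\check\beta_{1j}|>\tau\},$$

and let $\hat{\mathcal H}$ be the corresponding space of arrays.

### 3.2. Estimation

Split the sample into two halves whose sizes differ by at most one. On the first half, minimize (3) without penalty over the selected covariates, separately for each $t$. This gives a pilot $\tilde\beta$. If this half has size $m$ and category counts $N_t$, put

$$\omega_t=\frac{N_t+1}{m},\qquad w(x,t)=\frac1{\max\{\pi_t(x;\tilde\beta),\ \omega_t/M\}} .$$

On the second half, minimize over $b\in\hat{\mathcal H}$

$$\sum_i\sum_{t=1}^k w(x_i,t)\big\{1(Y_i=t)-\pi_t(x_i;\tilde\beta)-D_{\tilde\beta}(b-\tilde\beta)(x_i,t)\big\}^2. \tag{4}$$

Repeat with the halves exchanged. The estimator $\hat\beta$ averages the two solutions, weighted by the sample sizes used in (4). If a required minimizer does not exist, set $\hat\beta=0$. The computation consists of $3q$ convex binary regressions and two linear systems.

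### 3.3. Related Concepts

Separate binary fits go back to Brant (1990) and to distribution regression (Foresi & Peracchi, 1995). Their $\ell_1$-penalized version was analyzed uniformly over thresholds by Belloni et al. (2018). Our selection step thresholds such an estimator, and its analysis follows the usual lasso argument (Bickel et al., 2009).

Criterion (4) is a linearized minimum chi-square criterion (Neyman, 1949), combined with sample splitting as in Bickel (1982) and Schick (1986). McKeague & Sasieni (1994) use estimated weights in a similar way for additive hazards, but obtain them by smoothing. Our weights are not smoothed and need not be uniformly consistent.

Hiding a rough nuisance parameter behind random signs is a classical device for lower bounds (Ritov & Bickel, 1990). The difficulty it captures here is the incidental parameter problem of Neyman & Scott (1948). Lu et al. (2020) showed that constrained ML in the additive hazards model places each increment on an edge of the constraint cone. The same mechanism underlies our Theorem 3. Merging the tails of the response, as in Corollary 1, was used by Li et al. (2023) for models with global effects.

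## 4. Large Sample Properties

Write $Z_L=\sqrt n\,L(\hat\beta-\beta)/\sigma_L$. Our main theorem holds for all $n$, $p$ and $k$.

**Theorem 1.** *There is an absolute constant $C$ such that, with $\varrho=p^2\exp(-n\tau^2/M^C)$, every model in $\mathcal P(M,\tau)$ satisfies the following.*

*(a)* $\ \mathbb P(\hat{\mathcal A}=\mathcal A,\ \hat{\mathcal B}=\mathcal B)\ge1-M^C\varrho$.

*(b) Let $\kappa=k$ if $L$ is a coefficient, and $\kappa=1/\min_t\bar\pi_t$ for any other linear functional that is not zero on $\mathcal H$. Then*

$$\mathbb E\min\Big\{1,\Big|Z_L-\frac1{\sigma_L\sqrt n}\sum_{i=1}^n\psi_L(x_i,Y_i)\Big|\Big\}\le M^C\{(\kappa/n)^{1/2}+\varrho\},$$

$$\sup_u|\mathbb P(Z_L\le u)-\Phi(u)|\le M^C\{(\kappa/n)^{1/4}+\varrho\}.$$

For a fixed model as in Section 2.2, take $M=\log n$ and $\tau=n^{-1/4}$. Theorem 1 then gives both conclusions of Theorem 3 of Pößnecker & Tutz (2016), in all three families.

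Now let $M$ be fixed and $n\tau^2/\log p\to\infty$. In cumulative models, selection is consistent for every $k$, at a signal level that does not involve $k$. Every coefficient has its oracle law if $k=o(n)$. Every linear functional has its oracle law if the smallest expected category count diverges, however slowly. The bounds also let $M$, and hence the number of relevant covariates, grow as a small power of $\min(n/k,\ n\tau^2/\log p)$.

The barrier at $\sqrt n$ is passed because cumulative probabilities are almost linear in the increments $\beta_t-\beta_{t-1}$. The linearization error in (4) is controlled by the maximal error of the pilot, of order $n^{-1/2}$, times the total error of its increments, of order $(k/n)^{1/2}$.

Condition R2 keeps the first and last categories from becoming rare. For the logit link it can be dropped, so that $k$ equally likely categories are covered as well. Call $t$ *central* if $1/M\le\mathbb P(Y\le t)\le1-1/M$.

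**Corollary 1.** *Consider cumulative logit models that have a central $t$ and satisfy R1 and R3 with fixed $M$. Suppose that R4 holds with the range taken over central $t$, that $k=o(n)$, and that $n\tau^2/\log p\to\infty$. After a data-driven merging of tail categories, the estimator selects all effect types consistently, and $Z_L\to N(0,1)$ in distribution for every coefficient with central $t$. This includes all global effects. Here $\sigma_L$ refers to the unmerged model.*

The condition $k=o(n)$ cannot be weakened. Let $\mathcal P_0(M,\tau)$ consist of the cumulative models in $\mathcal P(M,\tau)$ with $k$ categories, $p=2$, $\mathcal A=\{0,1\}$ and $\mathcal B=\{2\}$. Write $\alpha$ for the global effect and $\sigma_P^2$ for its oracle variance under $P$.

**Theorem 2.** *For every link $F$ there are fixed $M$ and $\tau$ with the following property. If $\liminf k/n>0$, there is a $\gamma\in(0,1)$ such that, for every estimator $\hat\alpha$ and every $u>0$, the error $Z=\sqrt n(\hat\alpha-\alpha)/\sigma_P$ satisfies*

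$$\liminf_{n\to\infty}\ \sup_{P\in\mathcal P_0(M,\tau)}\max\{P(Z>u),\,P(Z<-u)\}\ \ge\ 1-\Phi\big(u\sqrt{1-\gamma}\big)\ >\ 1-\Phi(u).$$

The theorem also applies along subsequences. Hence, for these $M$ and $\tau$, **an estimator with the oracle property along every sequence of models exists if and only if $k=o(n)$.**

ML does not reach this threshold.

**Theorem 3.** *Let $k/\sqrt n\to\infty$ and $k\le n$. For every link $F$ there are a fixed $M$, levels $\tau_n$ with $n\tau_n^2\to\infty$, and models in $\mathcal P_0(M,\tau_n)$ for which every maximizer of the likelihood over $\{b\in\mathcal H:\pi_t(x;b)\ge0\text{ for all }t,x\}$ satisfies $\sqrt n\,|\hat\alpha^{\rm ML}-\alpha|\to\infty$ in probability.*

For $k=o(n)$, our estimator has the oracle law along these same models. The proof of Pößnecker & Tutz (2016) reduces the ETL to the oracle ML estimator. By Theorem 3, no such reduction can give Theorem 1 beyond $k\asymp\sqrt n$.

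## 5. Concluding Remarks

In cumulative models, selection of effect types is possible for any number of categories, while estimation with oracle precision is possible exactly when $k=o(n)$.

The sharp threshold is proved only for the cumulative family. For sequential and adjacent categories models we allow large $p$ but only $k\le M$, and their thresholds remain open. We have assumed bounded covariates and have not optimized the power of $M$. Our estimator does not enforce monotonicity, so fitted probabilities of very rare categories can be negative. Finally, Theorem 2 does not identify the best attainable variance when $k\asymp n$.

## A. Proofs

We write $a\lesssim b$ if $a\le M^Cb$ for an absolute constant $C$. In A.1–A.3, $a\asymp b$ means $a\lesssim b\lesssim a$. The Euclidean norm is $|\cdot|$.

### A.1. Proof of Theorem 1(a)

• **A Maximal Inequality:** In a cumulative model, fix $j$ and let

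$$T=\max_t\Big|n^{-1}\sum_i x_{ij}\{1(Y_i\le t)-F(\eta_t(x_i))\}\Big|.$$

Symmetrizing with conditionally independent copies of the $Y_i$ gives $\mathbb ET\le2\,\mathbb E\max_t|n^{-1}\sum_i\epsilon_ix_{ij}1(Y_i\le t)|$, where the $\epsilon_i$ are random signs. After sorting by $Y_i$, this is bounded by a maximum of partial sums. Doob's $L^2$ inequality yields $\mathbb ET\le4/\sqrt n$. One observation changes $T$ by at most $2/n$, so the bounded differences inequality gives

$$\mathbb P(T>y)\le e^8\exp(-ny^2/8),\qquad y>0. \tag{5}$$

• **Error of the Binary Fits:** Let $\hat\Sigma_t=n^{-1}\sum_i1(Y_i\in E_t)x_ix_i^\top$. Its mean has smallest eigenvalue at least $M^{-3}$. Consider the event that, for all $t$, the gradient of (3) at $\beta_t$ has maximum norm at most $\lambda/2$, and all entries of $\hat\Sigma_t-\mathbb E\hat\Sigma_t$ are at most $1/(32M^4)$ in absolute value.

Its complement has probability $\lesssim\varrho$. In cumulative models this follows from (5) and Hoeffding's inequality, since $\hat\Sigma_t$ does not depend on $t$. In the other families, use Hoeffding's inequality and $k\le M$.

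Work on this event and let $S=\mathcal A\cup\mathcal B$. Suppose that $\|v\|_1\le1/M$ and that the penalized loss at $\beta_t+v$ does not exceed its value at $\beta_t$. By R2,

$$\frac{v^\top\hat\Sigma_tv}{2M}\le\frac{3\lambda}2\|v_S\|_1-\frac\lambda2\|v_{S^c}\|_1 .$$

Hence $\|v\|_1\le4\sqrt M|v|$, and therefore $v^\top\hat\Sigma_tv\ge|v|^2/(2M^3)$. It follows that $|v|\le6M^{9/2}\lambda$ and $\|v\|_1\le\tau<1/M$.

The sublevel set is convex and contains $v=0$, so all of it lies in $\{\|v\|_1\le\tau\}$. Thus $\check\beta_t$ exists and $\max_t\|\check\beta_t-\beta_t\|_1\le\tau$. Now R4 gives (a). □

### A.2. A Stability Lemma for Cumulative Models

From now on, all arrays are restricted to $\mathcal A\cup\mathcal B$, and $z$ is the corresponding part of $x$. For directions $h$ put $h_0=h_k=0$. For parameter arrays $b$ put $b_0=b_1$ and $b_k=b_q$. Write $\Delta h_t=h_t-h_{t-1}$ and $\|h\|_\infty=\max_t|h_t|$. Then, for $t=1,\dots,k$,

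$$D_bh(x,t)=f(z^\top b_t)\,z^\top\Delta h_t+\{f(z^\top b_t)-f(z^\top b_{t-1})\}\,z^\top h_{t-1}. \tag{6}$$

**Lemma 1.** *Let $Q$ be a distribution on the support of $x$ with $\lambda_{\min}(Qzz^\top)\gtrsim1$, and let all $z^\top b_t$ lie in $\mathcal I$. Let $\omega_t>0$ satisfy $\sum_t\omega_t\lesssim1$, $\omega_1,\omega_k\gtrsim1$ and $|\Delta b_t|\lesssim\omega_t$. For weights $w(x,t)\asymp1/\omega_t$, put $B(h,h')=Q\sum_t w\,D_bh\,D_bh'$.*

*(i) For all $h$, $\ \|h\|_\infty^2\lesssim B(h,h)\asymp\sum_t|\Delta h_t|^2/\omega_t$.*

*(ii) Let $v\in\mathcal H$ and $r_0,\dots,r_k\ge0$ satisfy $|B(v,h)|\le r_0\|h\|_\infty+\sum_{t\ge1}r_t|\Delta h_t|$ for all $h\in\mathcal H$. With $\bar r=r_0+(\sum_{t\ge1}\omega_tr_t^2)^{1/2}$,*

$$\|v\|_\infty\lesssim\bar r,\qquad \frac{|\Delta v_t|}{\omega_t}+\sup_x|w(x,t)D_bv(x,t)|\lesssim r_t+\bar r .$$

*Proof.* (i) The matrices $J_t=Q[f(z^\top b_t)zz^\top]$ have eigenvalues $\asymp1$, and telescoping gives $J_th_t=\sum_{s\le t}Q[z\,D_bh(\cdot,s)]$. By Cauchy–Schwarz, $\|h\|_\infty^2\lesssim B(h,h)$. Also $\|h\|_\infty^2\le(\sum_t|\Delta h_t|)^2\lesssim\sum_t|\Delta h_t|^2/\omega_t$.

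The first term of (6) has $L^2(Q)$ norm $\asymp|\Delta h_t|$, and the second is $\lesssim\omega_t\|h\|_\infty$ in absolute value. Squaring, dividing by $\omega_t$ and summing proves both remaining inequalities.

(ii) Taking $h=v$ gives $\|v\|_\infty\lesssim B(v,v)^{1/2}\lesssim\bar r$. This also bounds the increments at $t=1$ and $t=k$.

Let $2\le t\le q$ and $\Delta v_t\neq0$. The unit vector $e=\Delta v_t/|\Delta v_t|$ is supported on $\mathcal A$, so $h_s=e\,1(t\le s\le q)$ defines an element of $\mathcal H$. Since $\omega_k\gtrsim1$,

$$|B(v,h)|\le r_0+r_t+r_k\lesssim r_t+\bar r .$$

Categories $s<t$ contribute nothing to $B(v,h)$. For $s>t$ we have $|D_bh(x,s)|\lesssim\omega_s$, so these categories together contribute $\lesssim B(v,v)^{1/2}\lesssim\bar r$. Category $t$ contributes

$$|\Delta v_t|\,Q[w f(z^\top b_t)^2(z^\top e)^2]\asymp|\Delta v_t|/\omega_t,$$

up to an error $\lesssim\|v\|_\infty$. This bounds $|\Delta v_t|/\omega_t$, and (6) then bounds $wD_bv$. □

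By R1–R3, $|\Delta\beta_t|\lesssim\bar\pi_t$ and $\bar\pi_1,\bar\pi_k\ge1/M$. The lemma therefore applies to $B=I$ with $\omega_t=\bar\pi_t$.

If $L$ is a coefficient, apply (ii) to $h_L$ with $r_0=1$ and all other $r_t=0$. Inserting a constant unit direction in (2) also gives $\sigma_L\gtrsim1$. Thus, for coefficients,

$$\sigma_L\asymp1,\qquad\|h_L\|_\infty\lesssim1,\qquad|\Delta h_{L,t}|\lesssim\bar\pi_t,\qquad|\psi_L|\lesssim1. \tag{7}$$

### A.3. Proof of Theorem 1(b)

We may assume $\kappa\le n$, and hence $k\le n$. By (a), it suffices to analyze the estimator computed with the true effect types. Rescale $L$ so that $\sigma_L=1$, and write $h^*=h_L$ and $\psi=\psi_L$. Let $P$ denote the true distribution and $P_1,P_2$ the empirical distributions of the two halves.

We first treat cumulative models. Put

$$a_t=1+|\Delta h_t^*|/\bar\pi_t,\qquad\varepsilon^2=n^{-1}\sum_ta_t^2 .$$

Lemma 1(i) and (6) give $\|h^*\|_\infty\lesssim1$, $\sum_t\bar\pi_ta_t^2\lesssim1$ and $|\psi(x,t)|\lesssim a_t$. Together with (7), this shows $\varepsilon^2\lesssim\kappa/n$ in both cases of the theorem.

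• **Basic Error Terms:** Let $\xi_t=P_1[z\{1(Y\le t)-F(\eta_t)\}]$, with $\xi_0=\xi_k=0$. Define

$$u_t=|\Delta\xi_t|+|\omega_t-\bar\pi_t|+\bar\pi_t\|\xi\|_\infty,\qquad\nu_t=\omega_t+\bar\pi_t,\qquad\mu_t=\bar\pi_t+1/n .$$

Always $u_t\lesssim\nu_t$ and $\sum_t\nu_t\lesssim1$. By (5), $\mathbb E\|\xi\|_\infty^4\lesssim n^{-2}$.

Both $\Delta\xi_t$ and $N_t/m-\bar\pi_t$ are averages of bounded centred variables with variance $\lesssim\bar\pi_t$. Hence $\mathbb Eu_t^4\lesssim(\mu_t/n)^2$. The binomial bound $\mathbb E\prod_{l=1}^4(N_t+l)^{-1}\le(m\bar\pi_t)^{-4}$ and $\omega_t\ge1/m$ give $\mathbb E\omega_t^{-4}\lesssim\mu_t^{-4}$. By Cauchy–Schwarz,

$$\mathbb E\frac{\nu_tu_t^2}{\omega_t^2}\lesssim\frac1n,\qquad\mathbb E\Big(\sum_ta_tu_t\Big)^2\le\sum_ta_t^2\sum_t\mathbb Eu_t^2\lesssim\varepsilon^2. \tag{8}$$

Let $\mathcal G$ be the event that $\|\xi\|_\infty<1/(4M^4)$ and that $\omega_1$, $\omega_k$, $\lambda_{\min}(P_1zz^\top)$ and $\lambda_{\min}(P_2zz^\top)$ are all at least $1/(2M)$. Chebyshev's inequality gives $\mathbb P(\mathcal G^c)\lesssim1/n$. The pathwise bounds below hold on $\mathcal G$.

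• **The Pilot:** On the ball $|b-\beta_t|\le M^{-2}$, the Hessian of the pilot loss has eigenvalues at least $1/(2M^2)$. Its gradient at $\beta_t$ is $-\xi_t$. So its unique minimizer lies in this ball, and $\delta=\tilde\beta-\beta$ satisfies $|\delta_t|\le2M^2|\xi_t|$.

For $2\le t\le q$, subtracting consecutive pilot equations gives

$$\tilde K_t\Delta\tilde\beta_t=P_1[z1(Y=t)]=K_t\Delta\beta_t+\Delta\xi_t .$$

Here $K_t$ and $\tilde K_t$ average $P_1[f(z^\top b)zz^\top]$ over the segments $[\beta_{t-1},\beta_t]$ and $[\tilde\beta_{t-1},\tilde\beta_t]$. Their eigenvalues are $\asymp1$, and $\|\tilde K_t-K_t\|\lesssim\|\xi\|_\infty$. Therefore

$$|\Delta\tilde\beta_t|\lesssim\omega_t,\qquad|\delta_t-\delta_{t-1}|\lesssim u_t .$$

In particular $w(x,t)\asymp1/\omega_t$, and Lemma 1 applies with $Q=P_2$ and $b=\tilde\beta$. Let $B$ be the resulting form.

Write $D=D_\beta$, $\tilde D=D_{\tilde\beta}$ and $R(x,t)=\pi_t(x)-\pi_t(x;\tilde\beta)-\tilde D(\beta-\tilde\beta)(x,t)$. Uniformly in $x$,

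$$|1/w-\pi_t|\lesssim u_t,\qquad|\tilde Dh-Dh|\lesssim\|\xi\|_\infty|\Delta h_t|+u_t\|h\|_\infty,\qquad|R|\lesssim\|\xi\|_\infty u_t. \tag{9}$$

To prove (9) for interior $t$, apply the mean value theorem in $(\eta,e)$ between $(\eta_{t-1},z^\top\delta_{t-1})$ and $(\eta_t,z^\top\delta_t)$. The two arguments change by $\lesssim\bar\pi_t$ and $\lesssim u_t$, respectively.

- For $\varphi\in\{F,f\}$, the function $\varphi(\eta+e)-\varphi(\eta)$ has partial derivatives $\lesssim|e|$ in $\eta$ and $\lesssim1$ in $e$. With (6) and $\pi_t=\max\{\pi_t,\bar\pi_t/M\}$, this gives the first two bounds.
- The function $F(\eta)-F(\eta+e)+f(\eta+e)e$, whose increment is $R$, has partial derivatives $\lesssim e^2$ in $\eta$ and $\lesssim|e|$ in $e$. This gives the third bound.

For $t=1$ and $t=k$, (9) follows directly from Taylor's formula, since $u_t\gtrsim\|\xi\|_\infty$.

• **The Estimated Influence Function:** Let $\hat h\in\mathcal H$ solve $B(\hat h,\cdot)=L$. Put $\hat\psi=w\tilde D\hat h$ and $\psi^\circ=w\tilde Dh^*$. By (9),

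$$|\psi^\circ-\psi|\le w\,|\tilde Dh^*-Dh^*|+|\psi|\,w\,|\pi_t-1/w|\lesssim a_tu_t/\omega_t .$$

Since $L(h)=P\sum_t\psi Dh$ for $h\in\mathcal H$,

$$B(\hat h-h^*,h)=(P-P_2)\sum_t\psi Dh+P_2\sum_t\psi(Dh-\tilde Dh)+P_2\sum_t(\psi-\psi^\circ)\tilde Dh .$$

By (6), the first term equals $\sum_t(U_t^\top\Delta h_t+V_t^\top h_{t-1})$, where

$$U_t=(P-P_2)[\psi(\cdot,t)f(\eta_t)z],\qquad V_t=(P-P_2)[\psi(\cdot,t)\{f(\eta_t)-f(\eta_{t-1})\}z].$$

These satisfy $\mathbb E|U_t|^2\lesssim a_t^2/n$ and $\mathbb E|V_t|^2\lesssim a_t^2\bar\pi_t^2/n$. Bound the other two terms using (9) and $|\tilde Dh|\lesssim|\Delta h_t|+\omega_t\|h\|_\infty$. Then $v=\hat h-h^*$ satisfies the hypothesis of Lemma 1(ii) with

$$r_t\asymp|U_t|+a_t\|\xi\|_\infty+a_tu_t/\omega_t,\qquad r_0\asymp\sum_t(|V_t|+a_tu_t).$$

These moment bounds and (8) give $\mathbb E(r_0^2+\sum_t\nu_tr_t^2)\lesssim\varepsilon^2$. By the lemma, $d_t=\sup_x|\hat\psi(x,t)-\psi(x,t)|\lesssim r_t+\bar r$. Hence

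$$\mathbb E\Big[1_{\mathcal G}\sum_t\nu_td_t^2\Big]\lesssim\varepsilon^2. \tag{10}$$

• **Linear Expansion:** Let $\hat\beta^{(2)}$ minimize (4). Evaluate its normal equations in direction $\hat h$, and use $\sum_t\psi(x,t)\pi_t(x)=0$. This gives

$$L(\hat\beta^{(2)}-\beta)-P_2\psi(x,Y)=P_2\sum_t(\hat\psi-\psi)\{1(Y=t)-\pi_t\}+P_2\sum_t\hat\psi R. \tag{11}$$

Condition on the first half and on the covariates of the second. This fixes $\mathcal G$ and $\hat\psi$. The first term on the right then has mean zero and variance $\lesssim n^{-1}\sum_t\bar\pi_td_t^2$. By (9) and $u_t\lesssim\nu_t$, the absolute value of the second is

$$\lesssim\|\xi\|_\infty\Big\{\sum_ta_tu_t+\Big(\sum_t\nu_td_t^2\Big)^{1/2}\Big\}.$$

Now (8), (10) and Cauchy–Schwarz yield

$$\sqrt n\,\mathbb E\big[1_{\mathcal G}\,|L(\hat\beta^{(2)}-\beta)-P_2\psi|\big]\lesssim\varepsilon. \tag{12}$$

• **The Other Two Families:** Here $k\le M$ and $\pi_t(x)\ge M^{-2}$. In sequential models, $\pi_t=F(\eta_t)\prod_{s<t}\{1-F(\eta_s)\}$, with the first factor omitted for $t=k$. In adjacent categories models, $\pi_t\propto\prod_{s<t}\{1-F(\eta_s)\}/F(\eta_s)$. In both cases the first and second derivatives of $\pi_t$ are $\lesssim1$ on $\mathcal I^q$.

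Conversely, (1) expresses $\eta_t$ as a function of $(\pi_1,\dots,\pi_k)$ whose gradient at the true probabilities is $\lesssim1$. Hence $I(h,h)\asymp|h|^2$ and $|\psi|\lesssim1$.

Insert the factor $1(Y\in E_t)$ in $\xi_t$ and in the pilot Gram matrices. Let $\zeta$ be the sum of $\|\xi\|_\infty$, $\max_t|\omega_t-\bar\pi_t|$, the operator norm errors of these Gram matrices, and the operator norm error of $I$ when $P_2$ replaces the law of $x$. Then $\mathbb E\zeta^2\lesssim1/n$.

Let $\mathcal G=\{\zeta\le M^{-C'}\}$ for a large absolute constant $C'$, so that $\mathbb P(\mathcal G^c)\lesssim1/n$. On $\mathcal G$, the pilot argument gives $|\delta|\lesssim\zeta$. Thus $|w-1/\pi_t|\lesssim\zeta$, $\|B-I\|\lesssim\zeta$, $|\hat\psi-\psi|\lesssim\zeta$ and $|R|\lesssim\zeta^2$. Identity (11) now gives (12) with $\varepsilon=n^{-1/2}$.

• **Normality:** Combining (12) for the two halves proves the first inequality in (b). Since $\mathbb E|\psi|^3\le\sup|\psi|\lesssim\sqrt n\,\varepsilon$, the Berry–Esseen error of $n^{-1/2}\sum_i\psi(x_i,Y_i)$ is $\lesssim\varepsilon$. By Markov's inequality, the remainder exceeds $\varepsilon^{1/2}$ with probability $\lesssim\varepsilon^{1/2}+1/n$. This proves the second inequality. □

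### A.4. Proof of Corollary 1

Let $\vartheta=\vartheta_n\to0$ slowly. Set aside $\lceil\sqrt n\rceil$ observations. Keep the thresholds $t_0,\dots,t_1$ at which their empirical distribution function lies in $[\vartheta,1-\vartheta]$.

By the Dvoretzky–Kiefer–Wolfowitz inequality, the following holds with probability tending to one. All central thresholds are kept, all kept thresholds satisfy $\vartheta/2\le\mathbb P(Y\le t)\le1-\vartheta/2$, and both $\mathbb P(Y<t_0)$ and $\mathbb P(Y>t_1+1)$ are at most $2\vartheta$.

The merged model then has the same effect types. It belongs to $\mathcal P(M',\tau')$ with $M'=12M/\vartheta$ and $\tau'=\min\{\tau,1/(2M')\}$. Apply the estimator with these constants to the remaining observations. If $\vartheta\to0$ slowly enough, the bounds of Theorem 1 tend to zero. It remains to compare the oracle variances.

Merging cannot increase information. Conversely, take a direction $h$ of the merged model and extend it as a constant into each tail. With $\Gamma_t=\mathbb P(Y\le t\mid x)$, its score in category $t\le t_0$ is $(1-\Gamma_t-\Gamma_{t-1})z^\top h_{t_0}$. Given $x$, the information lost by merging these categories is the corresponding within-cell variance of the score. It is at most

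$$4\Gamma_{t_0-1}\Gamma_{t_0}^2(z^\top h_{t_0})^2,$$

whereas the merged cell contributes $\Gamma_{t_0}(1-\Gamma_{t_0})^2(z^\top h_{t_0})^2$.

By R3, $\Gamma_{t_0-1}\le2M\vartheta$ and $1-\Gamma_{t_0}\ge M^{-2}$. The ratio of the two terms is therefore at most $8M^5\vartheta$. The upper tail is symmetric. By (2), the ratio of the oracle variances tends to one. □

### A.5. Proof of Theorem 2

• **A Family of Models:** The function

$$\chi=F+F(1-F)f'/f^2$$

is not constant. Indeed, $\chi\equiv c$ would give $f\propto F^c(1-F)^{1-c}$. Since $F$ maps $\mathbb R$ onto $(0,1)$, the integral of $y^{-c}(1-y)^{c-1}$ would then diverge at both $0$ and $1$. This requires both $c\ge1$ and $c\le0$.

Fix $\theta$ and $\alpha$ with $\chi_*=\chi(\theta+\alpha)-\chi(\theta)\neq0$. Let $g$ take the values $-1,0,1$ with probabilities $\frac14,\frac14,\frac12$, and put $x_1=g$, $x_2=g^2$. For $0<\ell\le1$ and $2\le t\le q$, define

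$$\eta_1(g)=\theta+\alpha g^2,\qquad\Delta\eta_t(g)=\begin{cases}\ell/k,&t\text{ even},\\(\ell/k)(1+g/2),&t\text{ odd}.\end{cases} \tag{13}$$

Conditions R1–R3 hold with an $M$ that does not depend on $\ell$ or $k$. For $k\ge6$, the coefficient of $x_1$ has range at least $\ell/8$. Let $F_g,f_g,f'_g,\chi_g$ denote function values at $\eta_1(g)$.

Group the interior categories into pairs $\{t,t+1\}$ with $t$ even, leaving at most one unpaired. Let $\bar Y$ be the response with each pair merged.

• **The Efficient Score Separates Each Pair:** Let $L$ be the global effect, $\sigma=\sigma_L$, $h=h_L/\sigma$ and $S=\psi_L/\sigma$. By (7), $h$ and $S$ are bounded, and $|\Delta h_t|=O(\ell/k)$ for interior $t$. In this step all constants are uniform in $\ell$ and $k$.

Put $e_g=z^\top h_1$ and $T_t(g)=z^\top\Delta h_t/\Delta\eta_t(g)$. By (6),

$$S(g,1)=\frac{f_ge_g}{F_g},\qquad S(g,k)=-\frac{f_ge_g}{1-F_g}+O(\ell),\qquad S(g,t)=T_t(g)+\frac{f_g'e_g}{f_g}+O(\ell),$$

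the last formula holding for interior $t$.

Let $v$ be a fixed affine function of $g$. The direction $h'$ with $z^\top h'_s=v(g)1(t\le s\le q)$ has $L(h')=0$, so $I(h,h')=0$. By (6),

$$\mathbb E\big[v(g)f_g\{S(g,t)-S(g,k)\}\big]=O(\ell),\qquad1\le t\le q. \tag{14}$$

Set $y_g=\mathbb P(g)f_g^2e_g/\{F_g(1-F_g)\}$. Taking $t=1$ and $v\in\{1,g\}$ shows that $(y_{-1},y_0,y_1)=\mu(1,-2,1)+O(\ell)$ for some $\mu$. Since $1=\mathbb ES^2=\sum_gy_ge_g+O(\ell)$, the number $|\mu|$ is bounded away from zero for small $\ell$. For interior $t$, (14) becomes

$$\mathbb E[v(g)f_gT_t(g)]=-\sum_gv(g)y_g\chi_g+O(\ell)=-2\mu\chi_*v(0)+O(\ell).$$

Choose $v=g-\bar g$, where $\bar g=\mathbb E[gf_g]/\mathbb Ef_g>0$. For even $t$, the function $T_t$ is affine, and the last display shows that its slope is

$$c_t=\frac{2\mu\chi_*\bar g}{\mathbb E[f_g(g-\bar g)^2]}+O(\ell).$$

The function $(1+g/2)T_{t+1}$ is also affine. Hence $(1+g/2)(T_t-T_{t+1})$ has second difference $c_t$ on $\{-1,0,1\}$, which implies $\max_g|T_t-T_{t+1}|\ge|c_t|/4$.

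Now fix $\ell$ small enough. Then $\max_g|S(g,t)-S(g,t+1)|$ is bounded away from zero over all pairs. Consequently $V=\operatorname{Var}(S\mid g,\bar Y)$ satisfies $\mathbb EV\ge c>0$ for all large $k$. As $\mathbb EV=O(\ell)$, we may also assume $\mathbb EV\le1/2$.

• **Swapping Categories:** Fix $u'>u$, and let $\beta^0=\beta$ and $\beta^1=\beta+2u'h/\sqrt n$. Let $s$ be a permutation that swaps the members of some of the pairs. For $l=0,1$, obtain $\beta^{l,s}$ from $\beta^l$ by exchanging the corresponding increments. For large $n$, all these models lie in one class $\mathcal P_0(M,\tau)$, with $M$ and $\tau$ depending only on $F$.

A swap shifts the predictor interval of a category by $O(1/k)$ and preserves its length. So

$$\pi_{s(t)}(g;\beta^{l,s})=\pi_t(g;\beta^l)\{1+O(1/k)\}. \tag{15}$$

By the Hellinger bound for product measures, a sample from $\beta^{l,s}$ is within total variation distance $O(\sqrt n/k)=o(1)$ of a sample from $\beta^l$ relabelled by $s$.

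The oracle variance under $\beta^{l,s}$ is $\sigma^2\{1+o(1)\}$, uniformly in $s$. To see this, exchange the increments of an arbitrary $h'\in\mathcal H$ in the same way. The map $h'\mapsto h'^s$ is a bijection of $\mathcal H$ that preserves $L$. The vectors $h'^s_{s(t)-1}$ and $h'_{t-1}$ differ by at most one interior increment, which is $O(k^{-1/2})I(h',h')^{1/2}$ by Lemma 1(i). Moreover, the predictor increments under $\beta^1$ and $\beta$ have ratio $1+O(n^{-1/2})$. Thus (6) gives

$$|D_{\beta^{l,s}}h'^s(g,s(t))-D_\beta h'(g,t)|\le o(1)\{|\Delta h'_t|+\bar\pi_tI(h',h')^{1/2}\}.$$

The corresponding probabilities have ratio $1+o(1)$. By Lemma 1(i), the two information forms agree up to a factor $1+o(1)$, and (2) proves the claim.

• **Loss of Information:** Draw $s$ uniformly at random, and let $Q_l$ be the resulting mixture of the sample distributions under $\beta^{l,s}$. Call an observation *isolated* if no other observation has the same $\bar Y$. For a sample from $\beta^l$, let $W$ record all $(g_i,\bar Y_i)$, together with the $Y_i$ of the observations that are not isolated.

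After random relabelling, the label of an isolated observation within its pair is an independent fair coin. The relabelled sample can therefore be generated from $W$ without knowing $l$. With $W_l$ denoting the law of $W$ under $\beta^l$, (15) gives

$$d_{TV}(Q_0,Q_1)\le d_{TV}(W_0,W_1)+o(1). \tag{16}$$

The log likelihood ratio of $W$ is $\sum_iA_i+\sum_{i\text{ not isolated}}A_i'$. Here $A_i$ is the log ratio for $\bar Y_i$ given $g_i$, and $A'_i$ is the log ratio for $Y_i$ given $(g_i,\bar Y_i)$. The mean value argument used for (9) gives, uniformly,

$$\pi_t(g;\beta^1)/\pi_t(g;\beta^0)=1+2u'S(g,t)/\sqrt n+O(1/n).$$

With $\bar S=\mathbb E(S\mid g,\bar Y)$, it follows that

$$A_i=2u'\bar S_i/\sqrt n+O(1/n),\qquad A_i'=2u'(S_i-\bar S_i)/\sqrt n+O(1/n).$$

Under $\beta^0$, each of these log ratios has mean equal to minus half its variance, up to $O(n^{-3/2})$. For $A'_i$ this holds conditionally on $(g_i,\bar Y_i)$.

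The variance of $\sum_iA_i$ is $4u'^2(1-\mathbb EV)+o(1)$. Given all $(g_i,\bar Y_i)$, the second sum has independent terms and variance $4u'^2n^{-1}\sum_{i\text{ not isolated}}V_i+o(1)$. Changing one observation changes this average by $O(1/n)$. It therefore concentrates at its mean $\mathbb EV-\gamma_n$, where

$$\gamma_n=\mathbb E[V_1\,1(\text{observation 1 is isolated})]\ge c\,\{1-O(1/k)\}^{n-1}\ge\gamma>0 .$$

The last step uses $\liminf k/n>0$, and $\gamma$ does not depend on $u'$.

Apply Lindeberg's theorem conditionally to the second sum, and then to the first. Along any subsequence on which $\mathbb EV$ and $\gamma_n$ converge, the log likelihood ratio tends to $N(-\varsigma^2/2,\varsigma^2)$, with $\varsigma^2=4u'^2(1-\lim\gamma_n)$. Since $d_{TV}(W_0,W_1)=\mathbb E_0(1-dW_1/dW_0)_+$, (16) yields

$$\limsup_n d_{TV}(Q_0,Q_1)\le2\Phi\big(u'\sqrt{1-\gamma}\big)-1 .$$

• **Conclusion:** Let $\mathcal E=\{\hat\alpha>\alpha+u'\sigma/\sqrt n\}$. For large $n$, the event $\mathcal E$ implies $Z>u$ under every $\beta^{0,s}$, and $\mathcal E^c$ implies $Z<-u$ under every $\beta^{1,s}$. Since $Q_0(\mathcal E)+Q_1(\mathcal E^c)\ge1-d_{TV}(Q_0,Q_1)$, one of these tail probabilities is at least $1-\Phi(u'\sqrt{1-\gamma})-o(1)$. Let $u'\downarrow u$. □

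### A.6. Proof of Theorem 3

Use model (13) with $\ell=n^{-1/2}(k/\sqrt n)^{1/4}$ and $\tau_n=\ell/40$. Then

$$\sqrt n\,\ell\to\infty,\qquad n\ell/k\to0,\qquad\ell\log n\to0 .$$

There are $O_p(n\ell)$ observations in interior categories. Only $O_p(n^2\ell^2/k)=o_p(n\ell)$ of them share their category with another observation. Hats now denote ML estimates. These exist once each value of $g$ has been observed in both end categories.

• **Consistency:** The interior observations contribute at most $0$ to any loglikelihood, and $-O_p(n\ell\log n)=o_p(n)$ to the true one. Let $N_{gt}$ be the cell counts. Then

$$n^{-1}\sum_g\{N_{g1}\log\hat\pi_1(g)+N_{gk}\log\hat\pi_k(g)\}$$

is at least its value at the true parameter, minus $o_p(1)$.

We have $N_{g1}/n\to\mathbb P(g)F_g$, $N_{gk}/n\to\mathbb P(g)(1-F_g)$ and $\hat\pi_1+\hat\pi_k\le1$. Gibbs' inequality forces $\hat\pi_1(g)\to F_g$ and $\hat\pi_k(g)\to1-F_g$ in probability. By monotonicity in $t$, $\max_{t,g}|\hat\eta_t(g)-\eta_1(g)|=o_p(1)$.

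• **Bias of the Increments:** With $v_\pm(g)=(1\pm g)/2$, write $\Delta\hat\eta_t=d_t^+v_++d_t^-v_-$. The parameters are the three free values $\hat\eta_1(g)$ and the numbers $d_t^\pm\ge0$. Let $c_\pm=\mathbb E[v_\pm(g)f_g]$, so that

$$c_+=f_1/2+f_0/8\ >\ c_-=f_1/4+f_0/8 .$$

Differentiate the loglikelihood with respect to $d_t^\pm$. Higher interior categories contribute $O_p(n\ell)$, by Cauchy's mean value theorem. The last category contributes $-n\{c_\pm+o_p(1)\}$. The Karush–Kuhn–Tucker conditions therefore give, uniformly in $t$,

$$\sum_{i:Y_i=t}\frac{v_\pm(g_i)}{\Delta\hat\eta_t(g_i)}\le n\{c_\pm+o_p(1)\},\qquad\text{with equality if }d_t^\pm>0. \tag{17}$$

Multiplying by $d_t^\pm$ and adding yields

$$c_+d_t^++c_-d_t^-=n^{-1}\#\{i:Y_i=t\}\,\{1+o_p(1)\}. \tag{18}$$

Consider a category with exactly one observation.

- If $g_i=-1$, then (17) forces $d_t^+=0$.
- If $g_i=0$, the two left sides of (17) coincide. Since $c_+>c_-$, again $d_t^+=0$.
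- If $g_i=1$, then $d_t^-=0$ and $d_t^+=\{1+o_p(1)\}/(nc_+)$.

By (18), all other categories together contribute $o_p(\ell)$ to $\sum_td_t^+$.

Let $\Lambda=\eta_q-\eta_1$ and $\Xi=\hat\Lambda-\Lambda$. Both are affine in $g$, and $\Lambda(g)$ is of exact order $\ell$. The number of interior observations with covariate value $g$ is $n\mathbb P(g)f_g\Lambda(g)\{1+o_p(1)\}$. Hence

$$\Xi(1)=\Big(\frac{f_1}{2c_+}-1\Big)\Lambda(1)+o_p(\ell)=-\frac{f_0}{8c_+}\Lambda(1)+o_p(\ell).$$

Summing (18) over $t$ gives $c_+\Xi(1)+c_-\Xi(-1)=o_p(\ell)$. Therefore

$$\Xi(0)=\frac{f_0}{16c_+}\Big(\frac{c_+}{c_-}-1\Big)\Lambda(1)+o_p(\ell). \tag{19}$$

• **Bias of the Global Effect:** For each $g$, the likelihood equation for $\eta_1(g)$, with the increments held fixed, is

$$N_{g1}\frac fF(\hat\eta_1)+\sum_{t=2}^qN_{gt}\frac{f(\hat\eta_t)-f(\hat\eta_{t-1})}{F(\hat\eta_t)-F(\hat\eta_{t-1})}-N_{gk}\frac f{1-F}(\hat\eta_q)=0,$$

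where empty cells are omitted. At the true parameter, the left side is a sum of bounded centred variables, so it is $O_p(\sqrt n)=o_p(n\ell)$. The middle sums at the estimate and at the truth differ by $o_p(n\ell)$, since all their ratios tend uniformly to $f'_g/f_g$.

Put $\delta_g=\hat\eta_1(g)-\eta_1(g)$. Subtracting the two expressions and expanding the outer terms gives

$$\Big(f_g'-\frac{f_g^2}{F_g}+o_p(1)\Big)\delta_g-\Big(f_g'+\frac{f_g^2}{1-F_g}+o_p(1)\Big)\{\delta_g+\Xi(g)\}=o_p(\ell).$$

Thus $\delta_g=-\chi_g\Xi(g)+o_p(\ell)$. Since $\Xi$ is affine,

$$\hat\alpha^{\rm ML}-\alpha=\tfrac12(\delta_1+\delta_{-1})-\delta_0=-\chi_*\,\Xi(0)+o_p(\ell).$$

By (19), this error is of exact order $\ell$, and $\sqrt n\,\ell\to\infty$. □
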